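\documentclass[onecolumn,12pt]{IEEEtran}

\usepackage{amsthm,amssymb,amsmath}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{A Short Convergence Proof for Posterior Sampling in Mean Field Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a mean-field game, each of many agents responds to the distribution of the others' actions. Agarwal, Aggarwal, Ghosh, and Tiwari proposed a posterior sampling algorithm for episodic games of this kind with unknown dynamics. Their main theorem says that the learned strategy and the limiting action distribution form a mean-field equilibrium (MFE), and that the computed values converge to the true optimal values. This paper gives a short proof for an arbitrary prior, with no concentration inequality, confidence set, or regret bound. The optimal strategy is played infinitely often, so the history determines its actions and values, so the posterior samples converge to them. Convergence holds in probability at every state that the equilibrium can reach. Examples show that the statement is false without these two qualifications.
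\end{abstract}

\section{Introduction}

An agent that learns among other learners faces an environment which changes as they do. In a large population, the mean-field approach makes this problem manageable by replacing the other agents with the distribution of their actions. Each agent then solves a single-agent problem with an \emph{oblivious} strategy, which looks only at its own state. An equilibrium is an action distribution that is reproduced by a best response to it. For known dynamics with strategic complementarities, myopic best responses converge to such an equilibrium \cite{adlakha}.

For unknown dynamics, the authors of \cite{source} let each agent draw a model from its posterior in every episode and play optimally for that model. Assuming that the action distribution settles, their Theorem~1 asserts that the outcome is an MFE and that the sampled optimal values converge to the true ones. Their argument applies the Azuma--Hoeffding inequality to the signed value errors and then passes from the average error to the individual errors. These errors are not adapted to the agent's history, however, and a vanishing average does not force the terms to vanish. In fact, the claim of convergence at \emph{all} states in \cite[Lemma~4]{source} is false, since a state that is never visited need not be learned.

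Rigorous results of this type are known for a single agent. Regret bounds for posterior sampling are proved in \cite{osband,goo} by constructing confidence sets and summing Bellman errors. For bandits, the authors of \cite{kalkanli} observe that the probability of choosing a given arm is a martingale, and they combine this with a regret bound to identify its limit. Asymptotic optimality in countable classes of environments is shown in \cite{leike} by total variation estimates. Doob's consistency theorem \cite{doob} is applied in \cite{moradipari} under the assumption that the whole environment can be estimated consistently.

Our proof borrows from these works. The martingale in Lemma~\ref{lem:often}, and its relation to frequencies of play, are from \cite{kalkanli}. The fact that the posterior probability of the truth does not vanish is used in \cite{leike,bubeck}. The auxiliary model in Lemma~\ref{lem:history} resembles the known-state model of \cite{kearns}. Lemma~\ref{lem:sample} is Doob's argument, combined with the sampling identity of \cite{osband}.

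The contribution of this paper is a complete proof of the theorem of \cite{source}, corrected as above, in which no error has to be bounded. The point is to apply Doob's argument only to the optimal actions and values, weighted by the probability of reaching them. The history always determines these quantities, even when it does not determine the model. The only probabilistic tools are two textbook limit theorems for martingales.

\section{Background}

\subsection{Stochastic Game}

Identical agents have a finite state space $\mathcal S$, finite ordered action sets $\mathcal A(s)$, and a discount factor $\gamma\in[0,1)$. They play episodes $k=1,2,\dots$ with steps $j\in[\tau]=\{1,\dots,\tau\}$. The unknown game $\theta=(p,\bar r)$ is drawn from an arbitrary prior $g$, and all probabilities include this draw.

We follow one agent, whose state and action are $s_{k,j}$ and $a_{k,j}$. Each episode starts from a fresh state with law $\rho$. Given $\theta$ and everything up to and including the actions at step $j$, the next state has law $p(\cdot|s_{k,j},a_{k,j},\alpha_{k,j})$, and the reward lies in $[0,1]$ and has mean $\bar r(s_{k,j},a_{k,j},\alpha_{k,j})$. Both $p$ and $\bar r$ are continuous in the population action distribution $\alpha_{k,j}$. With $n$ agents, $\alpha_{k,j}$ is the empirical distribution of the other $n-1$ actions. In the mean-field limit, it is the conditional law of $a_{k,j}$ given $\theta$. The proof covers both cases. We write $\alpha_k=(\alpha_{k,j})_{j\in[\tau]}$.

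The history $H_k$ consists of the agent's states, actions, and rewards before episode $k$, together with the earlier action distributions if these are observed. We identify $H_k$ with the $\sigma$-field it generates, and $H_\infty$ is generated by all the $H_k$. The larger $\sigma$-field $\mathcal F_k$ is generated by $\theta$ and everything that happens before episode $k$.

\subsection{Problem Formulation}

An oblivious strategy $\pi$ assigns an action $\pi(s,j)\in\mathcal A(s)$ to each state and step. There are finitely many such strategies. A \emph{model} $\M$ assigns a next-state law $p^{\M}_j(\cdot|s,a)$ and a real mean reward $r^{\M}_j(s,a)$ to each triple $(s,a,j)$. Its optimal values are given by backward induction from $V^{\M}_{\tau+1}=0$:
\begin{equation}\label{eq:bellman}
Q^{\M}_j(s,a)=r^{\M}_j(s,a)+\gamma\sum_{s'}p^{\M}_j(s'|s,a)V^{\M}_{j+1}(s'),\qquad
V^{\M}_j(s)=\max_a Q^{\M}_j(s,a).
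\end{equation}
Let $\pi^{\M}(s,j)$ be the lowest maximizing action, and let $f^{\M}_j$ be the law of the state at step $j$ when $\pi^{\M}$ is played in $\M$ starting from $\rho$. For $\alpha=(\alpha_j)_{j\in[\tau]}$, let $\M(\alpha)$ be the model with entries $p(\cdot|s,a,\alpha_j)$ and $\bar r(s,a,\alpha_j)$.

\begin{definition}\label{def:mfe}
A strategy $\pi$, state distributions $f=(f_j)$, and action distributions $\alpha=(\alpha_j)$ form an MFE if
\begin{enumerate}
\item[(i)] $\pi(s,j)$ maximizes $Q^{\M(\alpha)}_j(s,\cdot)$ for all $s$ and $j$;
\item[(ii)] $f_1=\rho$ and $f_{j+1}(s')=\sum_s f_j(s)\,p(s'|s,\pi(s,j),\alpha_j)$ for all $s'$ and $j<\tau$;
\item[(iii)] $\alpha_j(a)=\sum_s f_j(s)\ind\{\pi(s,j)=a\}$ for all $a$ and $j$.
\end{enumerate}
\end{definition}

These are the conditions $\pi\in\mathcal P(\alpha)$, $f\in\mathcal D(\pi,\alpha)$, and $\alpha=\hat{\mathcal D}(\pi,f)$ of \cite{source}, written out for episodes. In particular, (ii) says that $f_j(s)/\tau$ is invariant for the chain on pairs $(s,j)$ that restarts from $\rho$ after step $\tau$.

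\section{Posterior Sampling Algorithm}

Algorithm~\ref{alg:main} restates the algorithm of \cite{source}. We write $\beta_k$ for the action distribution against which the agent plans in episode $k$. The description in \cite{source} suggests a myopic choice, $\beta_k=\alpha_{k-1}$ or $\beta_k=\alpha_k$. For example, an agent who observes $\alpha_{k-1}$ can draw a game from its posterior and insert $\alpha_{k-1}$ into it. The analysis in \cite{source} instead idealizes $\beta_k$ as the limiting distribution $\alpha^*$. We allow all of these choices.

\begin{algorithm}[htbp]
\caption{Posterior sampling with lowest-index best responses \cite{source}}\label{alg:main}
\begin{algorithmic}[1]
\For{episodes $k=1,2,\dots$}
\State Using fresh randomness, draw $\M_k$ from the conditional law of $\M(\beta_k)$ given $H_k$.
\State Compute $V^{\M_k}$ and $\pi_k=\pi^{\M_k}$ by \eqref{eq:bellman}.
\State Play $\pi_k$ for $\tau$ steps and add the observations to the history.
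\EndFor
\end{algorithmic}
\end{algorithm}

By construction,
\begin{equation}\label{eq:identity}
(H_k,\M_k)\ \text{ and }\ (H_k,\M(\beta_k))\ \text{ have the same law.}
\end{equation}

The theorem concerns the limiting action distribution, and \cite[Section~III]{source} assumes that this limit has been reached after some number of samples. For each of the above choices of $\beta_k$, that premise implies the following weaker one.

\begin{assumption}\label{as:limit}
Almost surely, $\alpha_k$ and $\beta_k$ converge to a common limit $\alpha^*$, the same for all agents. If some maximum in \eqref{eq:bellman} is tied for $\M(\alpha^*)$, then $\beta_k=\alpha^*$ for all large $k$.
\end{assumption}

When $\beta_k=\alpha^*$, as in the analysis of \cite{source}, this asks only that $\alpha_k$ converge. We call $\M^*=\M(\alpha^*)$ the true model, and write $Q^*,V^*,\pi^*,f^*$ for the associated objects. Since $Q^{\M}$ is continuous in $\M$, a unique maximizer is stable under small changes of the model. Hence, with or without ties, almost surely
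\begin{equation}\label{eq:settle}
\M(\alpha_k)\to\M^*,\qquad \M(\beta_k)\to\M^*,\qquad \pi^{\M(\beta_k)}=\pi^*\ \text{ for all large }k.
\end{equation}

\section{Convergence Result}

\begin{theorem}\label{thm:main}
Let all agents follow Algorithm~\ref{alg:main}, with any prior, and let Assumption~\ref{as:limit} hold.
\begin{enumerate}
\item[(a)] For every $s$ and $j$, on the event $f^*_j(s)>0$,
\[
\pi_k(s,j)\to\pi^*(s,j)\quad\text{and}\quad V^{\M_k}_j(s)\to V^*_j(s)\quad\text{in probability.}
\]
\item[(b)] Almost surely, $(\pi^*,f^*,\alpha^*)$ is an MFE.
\end{enumerate}
In particular, if $\rho$ and the transition probabilities are positive, the strategy and the values converge at all states and steps.
\end{theorem}

We first show that $\pi^*$ is played infinitely often (Section~\ref{sec:often}). The history therefore determines the optimal actions and values along its path (Section~\ref{sec:history}). This gives (a) in Section~\ref{sec:sample}, and averaging over the population gives (b) in Section~\ref{sec:mfe}. Section~\ref{sec:sharp}, which is not part of the proof, explains the qualifications in the statement.

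We use two standard facts.
\begin{enumerate}
\item[(F1)] \emph{Convergence of conditional expectations} \cite[Section~4.6]{durrett}. If $X_k$ are uniformly bounded and $X_k\to X$ almost surely, then $\E[X_k|H_k]\to\E[X|H_\infty]$ almost surely.
\item[(F2)] \emph{Strong law for martingales.} Let $(\mathcal G_k)$ be a filtration, let $E_k\in\mathcal G_k$, and let $Y_k\in[0,1]$ be $\mathcal G_{k+1}$-measurable. Almost surely, if infinitely many $E_k$ occur, the average of $Y_k-\E[Y_k|\mathcal G_k]$ over the first $m$ such indices $k$ tends to $0$ as $m\to\infty$.
\end{enumerate}
For (F2), divide the $m$th selected term by $m$. The partial sums form a martingale with second moments at most $\sum_m m^{-2}$, so they converge, and Kronecker's lemma applies.

\subsection{The Optimal Strategy is Played Infinitely Often}\label{sec:often}

\begin{lem}\label{lem:often}
Almost surely, $\pi_k=\pi^*$ for infinitely many $k$.
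\end{lem}
\begin{proof}
Fix a strategy $\sigma$ and put $q=\Prob(\pi^*=\sigma|H_\infty)$. By the sampling rule, \eqref{eq:settle}, and (F1),
\[
\Prob(\pi_k=\sigma|\mathcal F_k)=\Prob(\pi^{\M(\beta_k)}=\sigma|H_k)\to q\quad\text{almost surely.}
\]
By (F2), $\sigma$ is played with limiting frequency $q$. This frequency is positive when $\pi^*=\sigma$, because $\Prob(\pi^*=\sigma,\ q=0)=\E[q\,\ind\{q=0\}]=0$.
\end{proof}

\subsection{The History Determines the Optimal Actions and Values}\label{sec:history}

For a model $\M$, let $\Phi(\M)$ be the finite vector whose entries, over all $s,a,j$, are
\[
f^{\M}_j(s)\,\ind\{\pi^{\M}(s,j)=a\}\qquad\text{and}\qquad f^{\M}_j(s)\,V^{\M}_j(s).
\]

\begin{lem}\label{lem:history}
$\Phi(\M^*)$ is almost surely equal to an $H_\infty$-measurable vector.
\end{lem}
\begin{proof}
Call $(s,a,j)$ \emph{recurrent} if $(s_{k,j},a_{k,j})=(s,a)$ in infinitely many episodes. By (F2) and $\M(\alpha_k)\to\M^*$, the average reward and the next-state frequencies over these episodes converge to the entries of $\M^*$ at $(s,a,j)$. For each of the finitely many strategies $\sigma$, the same holds over those of the episodes in which $\pi_k=\sigma$, if there are infinitely many. Likewise, if $\sigma$ is played infinitely often, its initial states have limiting frequencies $\rho$. By Lemma~\ref{lem:often} and induction on $j$, every $(s,j)$ with $f^*_j(s)>0$ is therefore visited in infinitely many episodes with $\pi_k=\pi^*$. Thus
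\begin{equation}\label{eq:recurrent}
f^*_j(s)>0\quad\Longrightarrow\quad (s,\pi^*(s,j),j)\ \text{is recurrent.}
\end{equation}

Define a model $\N$ from the infinite history. At recurrent triples, use the limiting averages, which agree with $\M^*$. At all other triples, let the state stay unchanged and the reward be $-\tau$, so that $Q^{\N}<0\le Q^*$ there. Backward induction gives $Q^{\N}\le Q^*$ everywhere.

A second backward induction shows that $Q^{\N}_j(s,\pi^*(s,j))=V^{\N}_j(s)=V^*_j(s)$ whenever $f^*_j(s)>0$. Indeed, the two models agree at this triple by \eqref{eq:recurrent}, and for $j<\tau$ each possible successor $s'$ has $f^*_{j+1}(s')>0$. At such a pair $(s,j)$, every action $a<\pi^*(s,j)$ has
\[
Q^{\N}_j(s,a)\le Q^*_j(s,a)<V^*_j(s),
\]
so $\pi^{\N}(s,j)=\pi^*(s,j)$. Starting from $\rho$, the two models thus use the same actions and transitions, and $f^{\N}=f^*$. Hence $\Phi(\M^*)=\Phi(\N)$.
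\end{proof}

\subsection{Sampling Recovers What the History Determines}\label{sec:sample}

\begin{lem}\label{lem:sample}
$\E\|\Phi(\M_k)-\Phi(\M^*)\|\to0$.
\end{lem}
\begin{proof}
Put $X=\Phi(\M^*)$ and $X_k=\E[X|H_k]$. Almost surely, $X_k\to X$ by Lemma~\ref{lem:history} and (F1). Also $\Phi(\M(\beta_k))\to X$ by \eqref{eq:settle}, since the state laws and values of a fixed strategy are continuous in the model. All entries lie in $[0,\tau]$. Since $X_k$ is a function of $H_k$, \eqref{eq:identity} and bounded convergence give
\[
\E\|\Phi(\M_k)-X_k\|=\E\|\Phi(\M(\beta_k))-X_k\|\to0 .
\]
Together with $\E\|X_k-X\|\to0$, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Work on the event $f^*_j(s)>0$, with limits in probability. For $a=\pi^*(s,j)$, the entry $f^{\M_k}_j(s)\ind\{\pi_k(s,j)=a\}$ has a positive limit, so $\pi_k(s,j)\to\pi^*(s,j)$. Summing the entries of this kind over $a$ gives $f^{\M_k}_j(s)\to f^*_j(s)$. Dividing the entry $f^{\M_k}_j(s)V^{\M_k}_j(s)$ by this sum gives $V^{\M_k}_j(s)\to V^*_j(s)$.
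\end{proof}

\subsection{The Limit is an MFE}\label{sec:mfe}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Conditions (i) and (ii) of Definition~\ref{def:mfe} hold by the definitions of $\pi^*$ and $f^*$. For (iii), let $\nu_{K,j}(s,a)$ be the fraction of the first $K$ episodes with $(s_{k,j},a_{k,j})=(s,a)$. We claim that
\begin{equation}\label{eq:freq}
\nu_{K,j}(s,a)\to f^*_j(s)\ind\{\pi^*(s,j)=a\}\quad\text{in }L^1 .
\end{equation}
Suppose that the state frequencies at step $j$ tend to $f^*_j$ in $L^1$, as they do for $j=1$ by (F2). States with $f^*_j(s)=0$ then contribute nothing. At the other states, part (a) shows that $\pi_k(s,j)\ne\pi^*(s,j)$ in a vanishing expected fraction of episodes. This gives \eqref{eq:freq} at step $j$. By (F2) and \eqref{eq:settle}, the frequency of $s'$ at step $j+1$ is $\sum_{s,a}\nu_{K,j}(s,a)\,p(s'|s,a,\alpha^*_j)+o(1)$. It tends to $f^*_{j+1}(s')$, which completes the induction.

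Now sum \eqref{eq:freq} over $s$ and average over the population. With $n$ agents, this means averaging over the other agents, who share $\pi^*$ and $f^*$. In the mean-field limit, it means conditioning on $\theta$, which determines $\pi^*$ and $f^*$. Either operation preserves $L^1$ convergence, so
\[
\frac1K\sum_{k\le K}\alpha_{k,j}(a)\to\sum_s f^*_j(s)\ind\{\pi^*(s,j)=a\}.
\]
The left side also tends to $\alpha^*_j(a)$, which proves (iii).
\end{proof}

\subsection{The Qualifications cannot be Removed}\label{sec:sharp}

We first record a case in which convergence of the action distribution is automatic.

\begin{remark}\label{rem:auto}
In the mean-field limit, suppose that every $\M_k$ is drawn from the posterior of one fixed random model, as the analysis in \cite{source} supposes. Then $\Prob(\pi_k=\sigma|\mathcal F_k)$ converges almost surely by (F1), and so does $w_k(\sigma)=\Prob(\pi_k=\sigma|\theta)$ by bounded convergence. Now $\alpha_{k,j}$ is the $w_k$-mixture, over $\sigma$, of the laws of the $j$th action under $\sigma$ in $\M(\alpha_k)$. For given $\theta$, these laws are continuous functions of $\alpha_{k,1},\dots,\alpha_{k,j-1}$. By induction on $j$, $\alpha_k$ converges almost surely.
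\end{remark}

The following examples have $\tau=1$ and use the mean-field limit. In the first two, the agent sees only its own trajectory and the game does not depend on $\alpha$. By Remark~\ref{rem:auto}, they satisfy Assumption~\ref{as:limit} with $\beta_k=\alpha^*$.

\begin{example}[Unreached states]
Take one action and states $0,1$, with every episode starting at $0$. State $0$ leads to itself, state $1$ leads to a uniformly distributed unknown state $\theta\in\{0,1\}$, and the reward equals the next state. The posterior never changes. Thus $V^*_1(1)=\theta$, while the values $V^{\M_k}_1(1)$ are independent fair bits. They do not converge to $\theta$, even on average. This refutes the all-states form of \cite[Lemma~4]{source}.
\end{example}

\begin{example}[Almost sure convergence]
Take one state and two actions. The first pays $1/2$. The second pays a Bernoulli reward whose unknown mean $\theta$ is uniform on $\{1/4,3/4\}$. The posterior probability of $3/4$ is always positive and changes only when the second action is played, so $3/4$ is sampled infinitely often. When $\theta=1/4$, we have $V^*_1=1/2$ but $V^{\M_k}_1=3/4$ infinitely often. A related example appears in \cite{leike}.
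\end{example}

\begin{example}[No limiting distribution]
Take one state, two actions, and known mean rewards $1-\alpha(a)$. If everyone plays one action, the other is strictly better. No deterministic strategy forms an MFE, and play with $\beta_k=\alpha_{k-1}$ alternates forever. Hence Assumption~\ref{as:limit} cannot simply be dropped.
\end{example}

\section{Conclusion}

We have shown that posterior sampling learns an MFE and its values once the action distribution settles. The proof works for any prior because it asks the history to determine only the optimal actions and values along the equilibrium path. As in \cite{source}, the true game is drawn from the prior and the posterior is exact. The argument does not treat misspecified updating, and it gives no rate of convergence.

\end{document}
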